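# Order-optimal event-triggered formation keeping for saturated agents: message rate, delay and network diameter

Claude

*Autonomous unpublished manuscript*

***Abstract –*** This paper determines, up to constant factors, how accurately agents with bounded inputs can keep a formation with a given number of messages. Their Euler–Lagrange dynamics differ from a double integrator with damping $\gamma\ge0$ by a bounded unknown term. They measure their own state, share a clock, and communicate with delay at most $\sigma$ over a graph of bounded degree and diameter $\Delta$. Their inputs can overcome the differences between the perturbations, but not the common part. If each agent may broadcast once per $h$ time units on average, the least worst-case error between neighbours, over all deterministic strategies, is of order

$$\frac{h^2}{1+\gamma h}+\sum_{\ell=1}^{\Delta}\frac{\sigma^2}{1+\gamma\sigma\ell}.$$

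An explicit event-triggered strategy attains this order. With componentwise bounds and no model mismatch, it works for every input bound above the threshold under which no strategy can keep the formation. For undamped agents and positive delay, on a family of 6-regular graphs, every schedule fixed in advance needs $\Omega(\sqrt\Delta)$ times more messages than this strategy to reach the order of the best possible accuracy.

***Index Terms –*** Event-triggered control, formation keeping, input saturation, communication delay, fundamental limits, multi-agent system (MAS).

## 1 Introduction

Event-triggered formation control aims at sending few messages. Usually a controller and a communication triggering condition (CTC) are proposed, an error bound is derived, and the saving is measured in simulation. Viel, Bertrand, Piet-Lahanier and Kieffer [1] do this for perturbed Euler–Lagrange agents with unknown parameters. Their simulations show a trade-off between error, perturbation level and traffic, with a floor under which the traffic could not be pushed. They leave delays for future work. One may ask which of these limits belong to the controller and which belong to the problem.

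This paper answers the question for agents whose dynamics are within a bounded mismatch of a possibly damped double integrator. For such agents, if they measure their own state and have strong enough actuators, no message is needed at all (Proposition 1). Messages become necessary when a common perturbation, such as a wind or a current, can overpower the actuators. The agents must then keep agreeing on how to drift together. Two results are obtained in this regime.

- Theorem 1 gives matching upper and lower bounds on the error between neighbours, on every graph of bounded degree. The message period and the network size contribute additively. Delay produces an error linear in the diameter without damping, and logarithmic with damping.
- Theorem 2 and Corollary 1 compare event-triggered and time-triggered communications. For undamped agents and positive delay, the largest ratio between the two optimal errors, over graphs of bounded degree, is of order $\sqrt\Delta$.

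Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. The strategy is built in Section 5, and the theorems are stated in Section 6. Examples and conclusions follow in Sections 7 and 8. Proofs are in the Appendix.

## 2 Related work

Event-triggered coordination is surveyed in [2]. Most results, such as [1, 3], give sufficient conditions for a particular CTC. Necessary rates, and the information carried by event times, are studied for single loops in [4].

Event triggering can improve a quadratic cost by a constant factor for a stochastic integrator [5]. In the consensus setup of [6] it loses to periodic sampling when there are many agents. In a single linear loop it cannot improve both the $\ell_2$ gain and the rate of periodic control [7]. The gain in Corollary 1 is unbounded, and it comes from relaying along the paths of a graph with cycles. The stretch of paths under periodic schedules is studied algorithmically in [8].

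The growth of formation errors with network size is analysed in [9] for linear controllers and white noise. Farnam and Sarlette [10] prove a linear lower bound for a chain of undamped vehicles with identical nonlinear communicating controllers and relative measurements. The linear lower bound below also rests on the finite speed of information. It allows different controllers and absolute measurements, uses saturation instead, and is matched by an upper bound.

The closest first-order problem is gradient clock synchronization. Fan and Lynch [11] showed that the skew between neighbouring clocks must grow with the diameter, and [12] gives a version based on clock drift. Lenzen, Locher and Wattenhofer [13] proved that the optimal order is $\log\Delta$. The recursion in Appendix 9.2.3 adapts their idea of concentrating skew on shorter and shorter paths. In [13, 14] the broadcast period multiplies the logarithm. Lenzen [15] obtains an additive bound when measurement errors vary slowly. These works concern first-order clocks with no common time reference, so their model differs from the present one. The upper bound below does not use their algorithm.

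Three ingredients of the construction are classical: finding an extremum with timers [16], Lipschitz envelopes [17], and non-oscillation of delay equations with small gain [18].

## 3 Notations and hypotheses

The MAS has $N\ge2$ agents on a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. The neighbours of Agent $i$ form the set $\mathcal N_i$. Throughout, $\|\cdot\|$ is the maximum norm of $\mathbb R^n$.

| Symbol | Meaning |
|---|---|
| $\Delta,\ \nu,\ g$ | diameter, maximum degree and girth of $\mathcal G$ |
| $U$ | bound on the inputs |
| $D,\ 2\delta$ | bounds on the perturbations and on their differences |
| $\gamma,\ \rho$ | nominal damping, bound on the model mismatch |
| $\sigma,\ h$ | bound on the delay, mean time between broadcasts |

*Table 1: Main notations.*

As in [1], Agent $i$ has coordinates $q_i\in\mathbb R^n$ and dynamics

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G=\tau_i+d_i ,$$

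with known $G$. The target formation is given by trajectories $q_i^*(t)$, through the relative positions $q_i^*-q_j^*$. Put $u_i=\tau_i-G$ and $\varepsilon_i=q_i-q_i^*$. Normalize the nominal inertia to the identity, and let $\gamma\ge0$ be the nominal damping. Then

$$\ddot\varepsilon_i+\gamma\dot\varepsilon_i=u_i+d_i+f_i,\tag{1}$$

$$f_i=(M_i^{-1}-I)(u_i+d_i)+(\gamma I-M_i^{-1}C_i)\dot q_i-\ddot q_i^*-\gamma\dot q_i^* .$$

The hypotheses are the following.

- **A1)** The inputs satisfy $\|u_i\|\le U$.
- **A2)** The perturbations are arbitrary measurable functions with $\|d_i\|\le D$ and $\|d_i-d_j\|\le2\delta$ for all $i,j\in\mathcal N$, where $0<\delta\le D$.
- **A3)** From the initial states considered, all such inputs and perturbations generate a unique motion on $[0,\infty)$, along which $\|f_i\|\le\rho$.
- **A4)** Each agent knows $q_i^*$ and measures $(q_i,\dot q_i)$ exactly. The agents share a clock.
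- **A5)** A broadcast reaches every neighbour after an unknown delay in $[0,\sigma]$, which may depend on the message and on the receiver.

The letters $c$ and $C$ denote positive constants that depend only on $U,D,\delta,\rho,n$. Those written $c(\nu)$ and $C(\nu)$ may also depend on $\nu$. None depends on $N,\Delta,h,\sigma$ or $\gamma$.

## 4 Formation control problem

### 4.1 Strategies and formation error

**Definition 1.** A *strategy* is a family of deterministic rules such that the motion and broadcasts of Agent $i$ on $[0,t]$ are determined by its initial state, by $d_i$ on $[0,t)$, and by the messages it receives on $[0,t]$ with their reception times. Each choice of initial states, perturbations and delays must generate a unique causal execution, with finitely many broadcasts in bounded time. The rules may depend on the graph and the dynamics, and messages may be of any size.

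**Definition 2.** Let $\mathsf m_i(t)$ count the broadcasts of Agent $i$ up to time $t$. A strategy has *period $h$* if $\limsup_{t\to\infty}\mathsf m_i(t)/t\le1/h$ for all agents and executions. It is *time-triggered with period $h$* if each agent may broadcast only in a set of slots that is fixed in advance and has upper density at most $1/h$.

The *error* of a strategy is the supremum over its executions of

$$\limsup_{t\to\infty}\ \max_{(i,j)\in\mathcal E}\|\varepsilon_i(t)-\varepsilon_j(t)\| .$$

Let $E^\star(h)$ be the infimum of the error over all strategies of period $h$. Let $E^{\rm TT}(h)\ge E^\star(h)$ be the infimum over the time-triggered ones.

### 4.2 When communications matter

**Proposition 1.** *Assume A1–A5. If $U>D+\rho$, the error can be made arbitrarily small without any message. If $U<\delta-\rho$, every strategy has infinite error.*

The proof is in Appendix 9.4. The regime studied from now on is

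$$\delta+\rho<U<D-\rho.\tag{2}$$

For $\rho=0$, these three regimes cover all $U$ except $\delta$ and $D$. Under (2) the agents cannot stay near $q_i^*$ for all perturbations, so only relative positions are controlled.

## 5 Distributed control

The coordinates are treated separately, so all signals in this section are scalar. Set

$$\mu=\frac{U-\delta-\rho}{3},\quad U_0=U-2\mu,\quad A=U+D+\rho,\quad R=\frac A\mu,\quad b=\lceil3R\rceil .$$

Note that $R>3$. Define the time scales

$$T_k=b^{k-1}T_1,\qquad T_1=3n(h+\sigma),$$

and let $J\ge1$ be the least index with $T_J>R\Delta\sigma$. *Block $m$ of level $k$* is the interval $[mT_k,(m+1)T_k)$, for $m\ge0$. The signal $\langle x\rangle_k$ is obtained by averaging $x$ over each block of level $k$, and $\langle x\rangle_0=x$.

### 5.1 Communication protocol

Messages are sent in *waves*. A wave has a window $[t_0,t_0+T]$ and an input $x_i\in[-A,A]$ at each agent. Agent $i$ broadcasts exactly one pulse, at the first time $t_i$ at which the following CTC holds:

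$$t\ge t_0+T\,\frac{x_i+A}{2A}\quad\text{or}\quad\text{a pulse of this wave has been received.}\tag{3}$$

Its output is $\hat x_i=-A+2A(t_i-t_0)/T$. A pulse contains only a label identifying its wave.

### 5.2 Estimators of the feasible accelerations

Let $\xi_i=d_i+f_i$. By (1) and A4, Agent $i$ can compute the integral of $\xi_i$ over any past interval. Put

$$\alpha_i^0=\xi_i-U_0,\qquad \beta_i^0=\xi_i+U_0 .$$

The interval $[\alpha_i^0,\beta_i^0]$ consists of the values of $\ddot\varepsilon_i+\gamma\dot\varepsilon_i$ available with an input of size at most $U_0$.

The signals of level $k\ge1$ are constant on the blocks of that level. Their values on block $m$ are computed afterwards, by waves with window $[(m+2)T_k,(m+3)T_k]$.

- For $1\le k<J$, the value $\beta_i^k$ is the output of a wave with inputs $\langle\beta_i^{k-1}\rangle_k$. The value $-\alpha_i^k$ is the output of a wave with inputs $-\langle\alpha_i^{k-1}\rangle_k$.
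- For $k=J$, one wave is run. Its inputs are $\langle\beta_i^{J-1}\rangle_J$ rounded down to a multiple of $2\mu$. Its output, rounded down in the same way, is denoted $a_i^J$.

The intervals $[\alpha_i^k,\beta_i^k]$ are nested on average and vary less and less between neighbours as $k$ grows. The value $a_i^J$ is the same for all agents.

### 5.3 Control input

Each level follows the one above it. For $0\le k<J$, Agent $i$ maintains a *throttle* $\lambda_i^k$, constant on the blocks of level $k+1$, and sets

$$a_i^k=\alpha_i^k+\lambda_i^k(\beta_i^k-\alpha_i^k).$$

Writing $x[m]$ for the mean of $x$ on block $m$ of level $k+1$, the throttle is updated by

$$\lambda_i^k[m+3]=\lambda_i^k[m+2]+\frac{a_i^{k+1}[m]-a_i^k[m]}{16A},\qquad \lambda_i^k[0]=\lambda_i^k[1]=\lambda_i^k[2]=\tfrac12 .\tag{4}$$

Define

$$v_i^k(t)=\int_0^t(a_i^k-a_i^{k+1})\,ds ,$$

with $v_i^k=0$ for $t\le0$. The update (4) keeps $v_i^k$ bounded. Its effect on the position is limited by the corrections

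$$\chi_i^k(t)=-\frac{v_i^k(t-S_k)-v_i^k(t-2S_k)}{S_k}.$$

Here $K=60R$, $T_*=\min\{T_J,1/\gamma\}$ with $1/0=\infty$, and $S_0=KT_1$. For $1\le k<J$, take $S_k=K\sqrt{T_{k+1}T_*}$ if $T_{k+1}\le T_*$. Otherwise take $S_k=\infty$ and $\chi_i^k=0$.

Finally, let $u_i^{\rm in}$, with $|u_i^{\rm in}|\le\mu$, be an open-loop input that steers $\ddot y+\gamma\dot y=u_i^{\rm in}$ from $(\varepsilon_i(0),\dot\varepsilon_i(0))$ to $(0,0)$ in finite time and then vanishes. It suffices to brake to rest and then follow a slow smooth path to the origin. The control input is

$$u_i=U_0(2\lambda_i^0-1)+\sum_{k=0}^{J-1}\chi_i^k+u_i^{\rm in}.\tag{5}$$

## 6 Event-triggered communications

Define

$$\phi(t)=\frac{t^2}{1+\gamma t},\qquad \Psi=\sum_{\ell=1}^{\Delta}\frac{\sigma^2}{1+\gamma\sigma\ell}.$$

**Theorem 1.** *Assume A1–A5 and (2). For every connected graph and all $h>0$, $\sigma\ge0$, $\gamma\ge0$,*

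$$c\left[\nu^{-2}\phi(h)+\Psi\right]\ \le\ E^\star(h)\ \le\ C\left[\phi(h)+\Psi\right].$$

*The upper bound requires only $U>\delta+\rho$ and is attained by the strategy of Section 5. For that strategy, the bound holds on every edge once all the $u_i^{\rm in}$ have ended, and $\mathsf m_i(t)\le t/h$ for all $t$.* □

The upper bound is proved in Appendix 9.1 and the lower bound in Appendix 9.2. The lower bound holds even if the agents know their dynamics and all delays equal $\sigma$. The strategy uses neither $M_i$ nor $C_i$, and it uses the graph only through $\Delta$.

On graphs of bounded degree, Theorem 1 gives the least traffic for a prescribed error $\epsilon$. No strategy achieves $\epsilon<c\Psi$. For $\epsilon\ge2C\Psi$, the least message rate per agent is of order

$$\frac1{\sqrt\epsilon+\gamma\epsilon},$$

whatever the size of the network. Thus a positive floor on the traffic is unavoidable under (2).

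The bound on $\mathsf m_i(t)$ excludes Zeno behaviour. If $\sigma>0$, a minimum inter-event time $\sigma$ is obtained by grouping pulses at the multiples of $\sigma$. This amounts to replacing $\sigma$ by $2\sigma$, and changes only $C$.

If A1–A3 are stated with Euclidean norms, the lower bound is unchanged. The upper bound then holds for $U>\sqrt n(\delta+\rho)$, by applying Theorem 1 with input bound $U/\sqrt n$.

The second part of the CTC (3) makes an agent relay a pulse whenever it arrives. The next result shows that no timetable can replace this.

**Theorem 2.** *Assume A1–A5 and (2). Let $h>0$, $\sigma>0$ and $\gamma\sigma\Delta\le1$. On every connected graph,*

$$E^{\rm TT}(h)\le C\left[\phi(h)+\Delta\sigma^2+\Delta\sigma h\right].$$

*On every connected $\nu$-regular graph with $\nu\ge5$ and girth $g$,*

$$E^{\rm TT}(h)\ge c(\nu)\left[\phi(h)+\Delta\sigma^2+g\sigma h\right].\qquad\square$$

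The proof is in Appendix 9.3. The two bounds match when $g$ is proportional to $\Delta$. Lubotzky, Phillips and Sarnak [19] construct infinitely many connected 6-regular graphs with

$$g\ge\tfrac23\log_5N-O(1),\qquad \Delta\le2\log_5N+O(1).$$

The large ones satisfy $g\ge\Delta/4$, and are called LPS graphs here.

**Corollary 1.** *Assume A1–A5, (2), $\gamma=0$ and $\sigma>0$.*

1. *On every connected graph, $E^{\rm TT}(h)\le C(\nu)\sqrt\Delta\,E^\star(h)$ for all $h$.*
2. *On LPS graphs, $E^{\rm TT}(h)\ge c\sqrt\Delta\,E^\star(h)$ for $h=\sigma\sqrt\Delta$.*
3. *On LPS graphs, the strategy of Section 5 has error at most $C\Delta\sigma^2$ with period $\sigma\sqrt\Delta$. A time-triggered strategy with error at most $\Lambda\Delta\sigma^2$ must have period at most $C\Lambda\sigma$.*

*Proof.* Here $\phi(h)=h^2$ and $\Psi=\Delta\sigma^2$. Item 1 follows from the two theorems and $2\Delta\sigma h\le\sqrt\Delta(h^2+\Delta\sigma^2)$. Items 2 and 3 follow from Theorem 1 and $E^{\rm TT}(h)\ge c\Delta\sigma h$. □

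On LPS graphs the factor $\sqrt\Delta$ is of order $\sqrt{\log N}$. It is unbounded, but grows slowly with the number of agents.

## 7 Examples

In both examples the $q_i^*$ are constant and the degree is bounded.

### 7.1 Double integrators with unknown masses

Let $\gamma=0$, $C_i=0$ and $M_i=m_iI$, with $|m_i^{-1}-1|\le0.1$. Then A3 holds with $\rho=0.1(U+D)$. Condition (2) holds, for instance, for $U=1$, $D=2$ and $\delta=0.5$. The optimal error is of order

$$h^2+\Delta\sigma^2 .$$

A period shorter than $\sigma\sqrt\Delta$ gains at most a constant factor. The larger the network, the less often each agent needs to broadcast to reach the order of the best possible accuracy.

### 7.2 Damped Euler–Lagrange agents

Let $\gamma>0$, and let the dynamics be smooth. Suppose that $\|M_i^{-1}-I\|\le\epsilon_M$, and that $\|(M_i^{-1}C_i-\gamma I)\dot q_i\|\le\epsilon_C$ whenever $\|\dot q_i\|\le V$. Put $\rho=\epsilon_M(U+D)+\epsilon_C$, and suppose that $\gamma V>U+D+\rho$.

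By (1), the set $\|\dot q_i\|\le V$ is invariant, so A3 holds for initial velocities in this set. If (2) holds and $\gamma\sigma\le1$, the optimal error is of order

$$\frac{h^2}{1+\gamma h}+\frac\sigma\gamma\ln(1+\gamma\sigma\Delta).$$

The growth with the diameter is linear up to $\Delta\approx1/(\gamma\sigma)$ and logarithmic beyond.

## 8 Conclusion

For saturated agents satisfying A1–A5 and (2), on graphs of bounded degree, the optimal formation error has been determined up to constants as a function of message rate, delay, damping and diameter. It is attained by a CTC that uses only timers and relayed pulses. For undamped agents and positive delay, fixed schedules can be worse by a factor of order $\sqrt\Delta$, and by no more.

The constants are large and have not been optimized. Dynamics outside A3, measurement noise and packet losses are not covered. The optimal time-triggered error for $\gamma\sigma\Delta\gg1$ remains open.

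## 9 Appendix

### 9.1 Proof of the upper bound in Theorem 1

Clip the input (5) to $[-U,U]$, so that A3 applies from the outset. It is shown below that the clipping never acts.

#### 9.1.1 Waves and intervals

**Lemma 1.** *In a wave, $\min_lx_l\le\hat x_i\le x_i$ for all $i$, and $|\hat x_i-\hat x_j|\le2A\sigma/T$ for neighbours $i,j$.*

*Proof.* The earliest pulse is caused by a timer, and no agent fires after its own timer. This gives the first claim. By (3) and A5, neighbours satisfy $t_j\le t_i+\sigma$ and $t_i\le t_j+\sigma$. □

Let $w=\frac12(\max_id_i+\min_id_i)$. Then $|\xi_i-w|\le\delta+\rho=U_0-\mu$. Hence, for $k=0$,

$$-A\le\alpha_i^k\le\langle w\rangle_k-\mu,\qquad\langle w\rangle_k+\mu\le\beta_i^k\le A.\tag{6}$$

By Lemma 1 and induction, (6) holds for all $k<J$. Moreover, for $1\le k<J$ and neighbours $i,j$,

$$[\alpha_i^k,\beta_i^k]\subset[\langle\alpha_i^{k-1}\rangle_k,\langle\beta_i^{k-1}\rangle_k],\tag{7}$$

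$$|\alpha_i^k-\alpha_j^k|\le\eta_k,\qquad|\beta_i^k-\beta_j^k|\le\eta_k,\qquad\text{where }\eta_k=2A\sigma/T_k.\tag{8}$$

At level $J$, the inputs $x_l$ are multiples of $2\mu$, and they exceed $\langle w\rangle_J-\mu\ge-A$ by (6). By Lemma 1,

$$0\le\hat x_i-\min_lx_l\le2A\Delta\sigma/T_J<2\mu .$$

So all agents obtain the same value $a^J=\min_lx_l$, and

$$a^J\in[\langle\alpha_i^{J-1}\rangle_J,\langle\beta_i^{J-1}\rangle_J]\quad\text{for all }i.\tag{9}$$

*Causality.* The inputs of the waves for block $m$ of level $k$ are available by time $(m+2)T_k$. For $k=1$ they are measured, and for $k\ge2$ this follows from $2T_{k-1}\le T_k$. The outputs are available by $(m+3)T_k$. Hence (4) gives each throttle value by the start of its block. Likewise $v_i^k(t)$ is known by time $t+3T_{k+1}$. Since $S_k\ge3T_{k+1}$, the input (5) is causal.

*Traffic.* At most $2nt/T_k$ waves of level $k$ start by time $t$. Therefore

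$$\mathsf m_i(t)\le2nt\sum_kT_k^{-1}\le3nt/T_1\le t/h .$$

#### 9.1.2 Throttles

The next two lemmas show that the throttles never saturate. As a result, no input margin is lost from one level to the next.

**Lemma 2.** *Let $x[m+3]=x[m+2]-\kappa[m]x[m]+s[m]$ for $m\ge0$, with $0\le\kappa[m]\le1/8$, $s[m]\ge0$ and $x[0]=x[1]=x[2]\ge0$. Then $x[m]\ge0$ for all $m$.*

*Proof.* One shows by induction that $x[m+1]\ge x[m]/2\ge0$. This holds for $m=0$ and $m=1$. If it holds for $m$ and $m+1$, then $x[m]\le4x[m+2]$. Hence $x[m+3]\ge x[m+2]/2$. □

**Lemma 3.** *For $0\le k<J$, one has $0\le\lambda_i^k\le1$ and $|v_i^k|\le10AT_{k+1}$. For $1\le k<J$ and neighbours $i,j$, one has $|v_i^k-v_j^k|\le40RAb\sigma$.*

*Proof.* Proceed by downward induction on $k$. By (9), or by (7) and $0\le\lambda_i^{k+1}\le1$,

$$\alpha_i^k[m]\le a_i^{k+1}[m]\le\beta_i^k[m].$$

Put $\kappa_i[m]=(\beta_i^k-\alpha_i^k)[m]/(16A)$. By (6), $\mu/(8A)\le\kappa_i\le1/8$. By (4), both $\lambda_i^k$ and $1-\lambda_i^k$ satisfy the recursion of Lemma 2, with respective sources

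$$\frac{(a_i^{k+1}-\alpha_i^k)[m]}{16A}\ge0,\qquad\frac{(\beta_i^k-a_i^{k+1})[m]}{16A}\ge0 .$$

Thus $0\le\lambda_i^k\le1$. Summing (4) gives

$$v_i^k(mT_{k+1})=16AT_{k+1}\left(\tfrac12-\lambda_i^k[m+2]\right).\tag{10}$$

Since $|\dot v_i^k|\le2A$, one gets $|v_i^k|\le10AT_{k+1}$.

Now let $k\ge1$, let $i,j$ be neighbours, and put $\zeta=\lambda_i^k-\lambda_j^k$. A second downward induction is used, with the hypothesis $|a_i^{k+1}-a_j^{k+1}|\le\eta_k$. It holds for $k=J-1$, because $a^J$ is common. One has

$$a_i^k-a_j^k=\zeta(\beta_i^k-\alpha_i^k)+(1-\lambda_j^k)(\alpha_i^k-\alpha_j^k)+\lambda_j^k(\beta_i^k-\beta_j^k).\tag{11}$$

By (8), the last two terms have a sum of size at most $\eta_k$. Subtracting the recursions (4) of the two agents gives

$$\zeta[m+3]=\zeta[m+2]-\kappa_i[m]\zeta[m]+s[m],\qquad|s[m]|\le\frac{\eta_k}{8A}\le\kappa_i[m]\frac{\eta_k}\mu .$$

Lemma 2, applied to $\eta_k/\mu\pm\zeta$, yields $|\zeta|\le\eta_k/\mu$. Then (11) gives

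$$|a_i^k-a_j^k|\le(2R+1)\eta_k\le3R\eta_k .$$

For $k\ge2$ this is at most $b\eta_k=\eta_{k-1}$, which closes the induction. Finally, by (10),

$$|v_i^k-v_j^k|\le T_{k+1}(16R+3R+1)\eta_k\le40RAb\sigma.\qquad\square$$

The finite ratios $T_{k+1}/S_k$ with $k\ge1$ form a geometric sequence with ratio $\sqrt b>2$ and largest term at most $1/K$. Hence

$$\sum_k|\chi_i^k|\le20A\sum_k\frac{T_{k+1}}{S_k}\le\frac{60A}K=\mu .$$

So the input (5) is bounded by $U_0+2\mu=U$, and the clipping never acts.

#### 9.1.3 Position error

**Lemma 4.** *Let $v$ be bounded, absolutely continuous and zero for $t\le0$. Put $\chi(t)=-[v(t-S)-v(t-2S)]/S$ if $S<\infty$, and $\chi=0$ if $S=\infty$ and $\gamma>0$. The solution of $\ddot e+\gamma\dot e=\dot v+\chi$ with zero initial state satisfies*

$$|e|\le3\min\{S,1/\gamma\}\sup|v| .$$

*Proof.* Integrating once gives

$$\dot e+\gamma e=v(t)-\frac1S\int_{t-2S}^{t-S}v(s)\,ds,$$

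where the integral term is absent if $S=\infty$. For $\gamma>0$, this implies $|e|\le2\sup|v|/\gamma$.

For finite $S$, the right-hand side is the derivative of

$$W(t)=\frac1S\int_S^{2S}\int_{t-r}^tv(s)\,ds\,dr ,$$

and $|W|\le\frac32S\sup|v|$. Since $e(t)=W(t)-\gamma\int_0^t\exp(-\gamma(t-s))W(s)\,ds$, one gets $|e|\le3S\sup|v|$. □

Since $\xi_i+U_0(2\lambda_i^0-1)=a_i^0$, equations (1) and (5) give

$$\ddot\varepsilon_i+\gamma\dot\varepsilon_i=a^J+\sum_{k=0}^{J-1}(\dot v_i^k+\chi_i^k)+u_i^{\rm in}.\tag{12}$$

The response to the initial state and to $u_i^{\rm in}$ vanishes after a finite time. The term $a^J$ cancels between agents. Applying Lemma 4 to each $v_i^k-v_j^k$, and then Lemma 3, one obtains for neighbours

$$|\varepsilon_i-\varepsilon_j|\le60AT_1\min\{KT_1,1/\gamma\}+120RAb\sigma\sum_{k=1}^{J-1}\min\{S_k,1/\gamma\}.$$

In the last sum, the finite $S_k$ add up to at most $2KT_*=2K\min\{T_J,1/\gamma\}$. Each remaining term equals $1/\gamma=\min\{T_{k+1},1/\gamma\}$. Since $\min\{T,1/\gamma\}\le2T/(1+\gamma T)$, it follows that

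$$|\varepsilon_i-\varepsilon_j|\le C\left[\phi(T_1)+\sigma\sum_{k=2}^J\frac{T_k}{1+\gamma T_k}\right].\tag{13}$$

The function $\phi$ is increasing, and $\phi(xt)\le x^2\phi(t)$ for $x\ge1$. Hence $\phi(T_1)\le C[\phi(h)+\phi(\sigma)]$. Also $\phi(\sigma)\le\Psi$.

If $J\ge2$, then $T_J\le bR\Delta\sigma$. Using $T_k\le2(T_k-T_{k-1})$ and $T_1\ge\sigma$,

$$\sigma\sum_{k=2}^J\frac{T_k}{1+\gamma T_k}\le2\sigma\int_\sigma^{bR\Delta\sigma}\frac{dt}{1+\gamma t}\le2\sum_{\ell=1}^{\lceil bR\rceil\Delta}\frac{\sigma^2}{1+\gamma\sigma\ell}\le2\lceil bR\rceil\Psi .$$

This proves the upper bound. □

### 9.2 Proof of the lower bound in Theorem 1

Fix a strategy of period $h$, and let $E$ be its error. All delays are set to $\sigma$. The perturbations act only on the first coordinate, and $\varepsilon_i$ now denotes that coordinate. Put

$$B=D-U-\rho>0,\qquad L=\lceil D/\delta\rceil,\qquad w_p=-D+\frac{2Dp}L\quad(0\le p\le L).$$

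Perturbations that take their values in a pair $\{w_p,w_{p+1}\}$ at each time satisfy A2.

#### 9.2.1 Indistinguishable continuations

Fix an execution up to time $t_0$, and a duration $T$. A *continuation* is a choice of perturbations on $[t_0,t_0+T)$. Continuations can be concatenated. So an edge error that can be forced at arbitrarily late times, after any history, is a lower bound on $E$.

Let $X_p$ be the continuation in which every agent is subject to $w_p$. A superscript $(p)$ denotes a value at time $t_0+T$ in $X_p$. Put $z_i=\dot\varepsilon_i+\gamma\varepsilon_i$.

The right-hand side of (1) is larger in $X_L$ than in $X_0$ by at least $2B$. The impulse response of (1) is $t$ if $\gamma=0$, and $(1-\exp(-\gamma t))/\gamma$ otherwise. In both cases it is at least $t/(1+\gamma t)$. Therefore

$$\varepsilon_i^{(L)}-\varepsilon_i^{(0)}\ge B\phi(T),\qquad z_i^{(L)}-z_i^{(0)}\ge2BT.\tag{14}$$

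Call the pair $(i,j)$ *separated* if, for each $p<L$, there is an admissible continuation in which Agent $i$ moves as in $X_{p+1}$ and Agent $j$ moves as in $X_p$.

**Lemma 5.** *If a pair at distance at most $\ell$ is separated, some continuation ends with an edge error of at least $B\phi(T)/(2L\ell)$.*

*Proof.* By (14), some $p$ has $\varepsilon_i^{(p+1)}-\varepsilon_i^{(p)}\ge B\phi(T)/L$. One of the numbers $\varepsilon_i^{(p+1)}-\varepsilon_j^{(p)}$ and $\varepsilon_i^{(p)}-\varepsilon_j^{(p)}$ has at least half this size. Each is the final value of $\varepsilon_i-\varepsilon_j$ in some continuation. Some edge of a shortest path carries at least a fraction $1/\ell$ of it. □

Let $\sigma>0$. A *slot* of an agent is an instant at which it may broadcast. For a general strategy, every instant is a slot. A walk $i_0,\dots,i_r$ is *timely* if there are slots $s_l$ of $i_l$, for $0\le l<r$, such that

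$$s_0>t_0,\qquad s_{l+1}\ge s_l+\sigma,\qquad s_{r-1}+\sigma\le t_0+T .$$

A timely walk has length less than $T/\sigma$. Taking a subwalk or erasing a loop preserves timeliness. The *cone* $\mathcal C(i)$ consists of $i$ and of the origins of the timely walks that end at $i$.

**Lemma 6.** *Agents with disjoint cones are separated. In particular, agents at distance $\ell$ are separated for $T=\ell\sigma/2$.*

*Proof.* Define $\mathcal C(i,t)$ in the same way, with $t$ in place of $t_0+T$. The behaviour of Agent $i$ up to time $t$ depends only on the history, on $d_i$, and on messages sent by neighbours $l$ at slots $s\in(t_0,t-\sigma]$. For such a slot, $\mathcal C(l,s)\subset\mathcal C(i,t)$. By induction on $\lceil(t-t_0)/\sigma\rceil$, this behaviour depends only on the history and on the perturbations in $\mathcal C(i,t)$.

It thus suffices to apply $w_{p+1}$ on $\mathcal C(i)$ and $w_p$ elsewhere. For $T=\ell\sigma/2$, each cone lies at distance less than $\ell/2$ from its agent, which gives the second claim. □

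#### 9.2.2 Effect of the message rate

Take an edge $(i,j)$ and $T=h/(3\nu)$. The set $\mathcal N_i\cup\mathcal N_j$ has at most $2\nu$ elements. Consider the continuations $X_p$, together with those in which Agent $i$ is subject to $w_{p+1}$ and all others to $w_p$.

If, in one of them, an agent of $\mathcal N_i\cup\mathcal N_j$ broadcasts during $(t_0,t_0+T]$, choose that continuation. Otherwise Agents $i$ and $j$ receive the same messages in all of them, so they are separated. In that case choose the continuation given by Lemma 5.

Repeat this forever. If the second case occurred only finitely often, the agents of $\mathcal N_i\cup\mathcal N_j$ would have a total rate of at least $1/T=3\nu/h$. Their total rate is at most $2\nu/h$. So the second case occurs infinitely often, and

$$E\ge\frac B{2L}\,\phi\!\left(\frac h{3\nu}\right)\ge\frac B{18L\nu^2}\,\phi(h).\tag{15}$$

#### 9.2.3 Effect of the delay

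If $\sigma=0$, then $\Psi=0$, so assume $\sigma>0$. Lemmas 5 and 6 with $\ell=\Delta$ give

$$E\ge\frac B{8L}\,\frac{\Delta\sigma^2}{1+\gamma\sigma\Delta}.\tag{16}$$

If $\gamma\sigma\Delta\le1$, this implies $E\ge c\Psi$. From now on, let $\gamma\sigma\Delta>1$. Then (16) gives $E\ge c\sigma/\gamma$. Put

$$\ell_0=\left\lceil\frac1{\gamma\sigma}\right\rceil\le\Delta,\qquad Q=\left\lceil\frac{2DL}B\right\rceil\ge2,\qquad m=\left\lfloor\log_Q\frac\Delta{\ell_0}\right\rfloor .$$

Suppose that, at time $t_0$, the ends of a shortest path of length $Q\ell$ have values of $z$ that differ by at least $sQ\ell$. Let $i_0,\dots,i_Q$ cut this path into pieces of length $\ell$, with $i_0$ the end that has the larger value. Take $T=\ell\sigma/2$.

In $X_p$ all agents have the same perturbation, so $|\dot z_{i_0}-\dot z_{i_Q}|\le2(U+\rho)\le2D$. Using (14),

$$\sum_{r=0}^{Q-1}\sum_{p=0}^{L-1}\left(z_{i_r}^{(p+1)}-z_{i_{r+1}}^{(p)}\right)=\sum_{r=0}^{Q-1}\left(z_{i_r}^{(L)}-z_{i_r}^{(0)}\right)+\sum_{p=0}^{L-1}\left(z_{i_0}^{(p)}-z_{i_Q}^{(p)}\right)\ge2QBT+L(sQ\ell-2DT).$$

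One of the $QL$ terms is therefore at least

$$s\ell+\frac{2BT}L-\frac{2DT}Q\ \ge\ \ell\left(s+\frac{B\sigma}{2L}\right).$$

By Lemma 6, that term is the final value of $z_{i_r}-z_{i_{r+1}}$ in some continuation. The path has been shortened by a factor $Q$, and the slope $s$ has increased by $B\sigma/(2L)$.

Start from any shortest path of length $\ell_0Q^m$, with $s=0$. After $m$ steps, two agents $i,j$ at distance $\ell_0$ satisfy

$$|z_i-z_j|\ge\ell_0\,\frac{mB\sigma}{2L}.$$

By (1), $|\dot\varepsilon_i-\dot\varepsilon_j|\le4D/\gamma+o(1)$ as $t\to\infty$, and $4D/\gamma\le4D\ell_0\sigma$. Since $\gamma(\varepsilon_i-\varepsilon_j)=(z_i-z_j)-(\dot\varepsilon_i-\dot\varepsilon_j)$, repeating the construction gives

$$E\ge\frac\sigma\gamma\left(\frac{mB}{2L}-4D\right).$$

Together with $E\ge c\sigma/\gamma$, this yields $(m+1)\sigma/\gamma\le CE$. On the other hand,

$$\Psi\le(\ell_0-1)\sigma^2+\frac\sigma\gamma\sum_{\ell=\ell_0}^\Delta\frac1\ell\le\frac\sigma\gamma\bigl(2+(m+1)\ln Q\bigr).$$

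Hence $E\ge c\Psi$. With (15), this proves the lower bound. □

### 9.3 Proof of Theorem 2

#### 9.3.1 Upper bound

Use the strategy of Section 5 with $T_1=4(h+\sigma)$, and let $J$ be the least index with $T_J>2\Delta\sigma$.

Give every agent a slot at each multiple of $2h$. At levels $k<J$, an agent records $t_i$ as in (3), but its pulses wait for the next slot and leave in one message. Lemma 1 then holds with $\sigma+2h$ in place of $\sigma$.

At level $J$, compute $a^J=\min_lx_l$ on a breadth-first spanning tree, with all coordinates in the same messages. In the window starting at $t_0$, an agent of depth $l$ broadcasts the minimum over its subtree at time $t_0+(\Delta-l)\sigma$. It broadcasts the global minimum at time $t_0+(\Delta+l)\sigma$. All agents know $a^J$ by $t_0+2\Delta\sigma$, so (9) holds.

The slots are fixed, and their density is at most $1/(2h)+2/T_J\le1/h$. The proof of (13) applies with $\sigma+2h$ in place of $\sigma$. If $J\ge2$, then $\sum_{k=2}^JT_k\le2T_J\le4b\Delta\sigma$. The error is therefore at most $C[\phi(h)+\Delta\sigma(h+\sigma)]$.

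#### 9.3.2 Every schedule has slow paths

Let $\mathcal G$ be $\nu$-regular with $\nu\ge5$. Fix a time-triggered strategy and a window $(t_0,t_0+T]$. Let $\bar m$ be the mean number of slots per agent in this window. Given an integer $\ell$, call a directed edge *slow* if it is the first edge of a non-backtracking walk of length $\ell$ that is not timely.

**Lemma 7.** *If $\ell>10\bar m+1$, some agent has two slow outgoing edges.*

*Proof.* Suppose not. Delete every edge that is slow in at least one direction. The remaining graph $\mathcal H$ has at least $\nu N/2-N$ edges. Every non-backtracking walk of length at most $\ell$ in $\mathcal H$ is timely, because it extends to one of length $\ell$ in $\mathcal G$ whose first edge is not slow.

For a timely walk, consider the earliest possible value of its last slot. For a directed edge $e$ of $\mathcal H$ and $1\le r\le\ell$, let $\theta_r(e)$ be the maximum of this value over the non-backtracking walks in $\mathcal H$ of length at most $r$ that end with $e$.

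Then $\theta_r(e)$ is a slot of the origin of $e$ in the window, and it is non-decreasing in $r$. If $e'$ follows $e$ without backtracking and $r<\ell$, extending a maximizing walk gives

$$\theta_{r+1}(e')\ge\theta_r(e)+\sigma .$$

Say that $e$ *jumps at $r$* if $\theta_{r+1}(e)>\theta_r(e)$. Every oriented cycle of $\mathcal H$ contains an edge that jumps at $r$, since otherwise $\theta_r$ would increase strictly around the cycle. Deleting the edges that jump at $r$ thus leaves a forest. So at least $(\nu/2-2)N\ge\nu N/10$ directed edges jump at each $r<\ell$.

A directed edge cannot jump more often than its origin has slots in the window. Hence $(\ell-1)\nu N/10\le\nu N\bar m$, a contradiction. □

#### 9.3.3 Lower bound

Theorem 1 gives $E^{\rm TT}(h)\ge c(\nu)[\phi(h)+\Delta\sigma^2]$. It remains to obtain the term $g\sigma h$. Put $T=g\sigma/4$. Since $g\le2\Delta+1\le4\Delta$, one has $\gamma T\le1$.

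If $h>T$, then $\phi(h)\ge hT/2$. If $h<22\sigma$, then $\Delta\sigma^2\ge g\sigma h/88$. In both cases the claim follows. So assume $22\sigma\le h\le T$.

Infinitely many of the windows $(mT,(m+1)T]$ have $\bar m\le2T/h$. In each of them, apply Lemma 7 with

$$\ell=\lfloor20T/h\rfloor+2\le22T/h\le g/4 .$$

It provides an agent $o$ and two non-backtracking walks of length $\ell$ from $o$, with different first edges, neither of which is timely. Call their ends $i$ and $j$.

The cones of $i$ and $j$ are disjoint. Indeed, suppose that they share an agent $x$. There are timely paths, possibly empty, from $x$ to $i$ and to $j$, each shorter than $g/4$. Together with the two walks from $o$, they form a connected graph with fewer than $g$ edges, which is therefore a tree.

In this tree, the path from $i$ to $j$ consists of the two walks from $o$. So $o$ lies on one of the timely paths. The part of that path after $o$ is one of the two walks, which would then be timely. This is a contradiction.

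By Lemmas 5 and 6, in each of these windows and after any history, one can force an edge error of at least

$$\frac{B\phi(T)}{4L\ell}\ \ge\ \frac B{88L}\,\frac{hT}{1+\gamma T}\ \ge\ c\,g\sigma h .\qquad\square$$

### 9.4 Proof of Proposition 1

Let $U>D+\rho$. Use the input (5) with $\mu=(U-D-\rho)/3$, $J=1$, $a^1=0$, an arbitrary $T_1>0$, and no waves. Then (6) holds with $w=0$, and (9) holds. The first part of Lemma 3, Lemma 4 and (12) give $\|\varepsilon_i\|\le CT_1^2$ after a finite time. This bound tends to zero with $T_1$.

Let $U<\delta-\rho$. In one coordinate, apply $\delta$ to one agent and $-\delta$ to all others. For that agent and any of its neighbours, the right-hand sides of (1) differ by at least $2(\delta-U-\rho)>0$ at all times. Their relative position diverges. □
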